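\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Sat}{Sat}

\title{A short proof of exponential stability for a dispersed flow reactor model with boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an isothermal dispersed flow tubular reactor with dispersion coefficient $D$, flow rate $v$, reaction order $n>0$, and a proportional inlet feedback with gain in $[0,\frac12]$. Yevgenieva, Zuyev, and Benner proved that a nonnegative steady state of this model is exponentially stable in a weighted $L^2$ norm, with decay rate at least $v^2/(16D)$. We derive their theorem from one pointwise identity, which gives the rate $3v^2/(16D)$ in the same norm. When the reaction term is saturated, as in their work, the same identity also leads to the existence and uniqueness of mild solutions.
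\end{abstract}

\noindent\textbf{Novelty statement.} For reaction orders $n>0$ and gains in $[0,\frac12]$:
\begin{itemize}
\item One completed square replaces the separate computations of dissipativity and of the Lyapunov derivative. No resolvent formula or spectral analysis is needed.
\item The decay estimate has a larger rate than the original one, and it is justified for mild solutions as well as for strong ones.
\item The well-posedness proof for the saturated model covers $0<n<1$, where the reaction term need not be Lipschitz continuous.
\end{itemize}

\section{Introduction}

The inlet concentration is a natural control input for a tubular reactor. A basic question about any inlet control law is how quickly it returns the concentration profile to its operating point. We study this question for the isothermal dispersed flow tubular reactor (DFTR) with dispersion coefficient $D$, flow rate $v$, and a reaction of order $n>0$.

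Linear reactor models of this kind were analyzed by spectral methods in~\cite{WDL}, and equilibria of the non-isothermal model were studied in~\cite{HWD}. Yevgenieva, Zuyev, and Benner~\cite{YZB} considered a proportional inlet feedback with gain $\alpha\in[0,\frac12]$. Their main result \cite[Theorem~4.3 and Remark~4.2]{YZB} is that deviations from the steady state decay at least like $e^{-v^2t/(16D)}$ in the $L^2$ norm with weight $e^{-vx/(2D)}$. It is accompanied by a well-posedness theorem for a saturated reaction term \cite[Theorem~4.2]{YZB}. The two proofs together use two energy computations, a mollifier construction, an explicit resolvent formula, and a mean value theorem for operators.

The same authors and Prieur~\cite{YZPB} later found the sharp rate for all $\alpha<1$, assuming $n>1$ and a pointwise bound on the initial concentration. Their proof uses a self-adjoint realization of the linear part, an eigenfunction expansion, and a case analysis of the spectrum. That theorem neither contains the one in~\cite{YZB} nor is contained in it, and we do not reprove it.

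Here both theorems of~\cite{YZB} are obtained from one observation. For $\alpha\leqslant\frac12$, the flux of the squared deviation points out of the reactor at both ends. Under an exponential weight, the remaining transport and dispersion terms form a decay term and a perfect square. For the differentiable solutions treated in the stability proof of~\cite{YZB}, the whole argument consists of Lemma~\ref{lem:key}, inequality~\eqref{diff}, and the sign of the reaction term. Standard semigroup theory enters only to deal with mild solutions.

The weighted functional and the use of the sign of the reaction term are taken from~\cite{YZB}. Absorbing the derivative of an exponential weight into the dissipation is a classical device for heat equations, due to Gaffney~\cite{Gaffney} and Davies~\cite{Davies}; see also~\cite{CG} for exponential weights in an advection--diffusion problem. Approximating a monotone nonlinearity by Lipschitz ones is also standard~\cite{Brezis}. A general theory of continuous dissipative perturbations, which we do not need, is given in~\cite{Webb}. Our contribution is the reduction of the results of~\cite{YZB} to the single identity~\eqref{identity}.

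\section{Notation and auxiliary results}

Let $X=L^2(0,l)$ be the real Lebesgue space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $\gamma\geqslant0$, we write
\[
\rho(x)=e^{-\gamma x},\qquad
\langle\xi,\eta\rangle_\rho=\int_0^l\rho\,\xi\eta\,dx,\qquad
\|\xi\|_\rho=\langle\xi,\xi\rangle_\rho^{1/2}.
\]
The space $L^2_\rho(0,l)$ is $X$ with this equivalent norm. A positive constant factor in $\rho$, as allowed in~\cite{YZB}, does not affect the decay estimate. Functions in the Sobolev space $H^2(0,l)$ belong to $C^1[0,l]$ and have absolutely continuous derivatives.

Let $\A$ be a linear operator in $X$. A \emph{strong solution} of $\dot y=\A y+f$ is a function $y\in C([0,T];X)$, locally absolutely continuous on $(0,T)$, such that $y(t)\in\dom\A$ and the equation holds in $X$ for almost every $t$. We use the following textbook facts.

\begin{theorem}[Lumer--Phillips; {\cite[Chapter~1, Theorem~4.3]{Pazy}}]\label{th:LP}
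Suppose that $\dom\A$ is dense in $X$, that $\langle\A\xi,\xi\rangle\leqslant0$ on $\dom\A$, and that $I-\A$ is surjective. Then $\A$ generates a $C_0$ semigroup of contractions $e^{t\A}$ on $X$.
\end{theorem}

\begin{theorem}[{\cite[Chapter~4, Corollary~2.5; Chapter~6, Theorem~1.2]{Pazy}}]\label{th:std}
Let $\A$ generate a $C_0$ semigroup on $X$, and consider the formula
\begin{equation}\label{duhamel}
y(t)=e^{t\A}y_0+\int_0^te^{(t-s)\A}f(s)\,ds,\qquad t\in[0,T].
\end{equation}
\begin{itemize}
\item[(a)] If $y_0\in\dom\A$ and $f\in C^1([0,T];X)$, then $y$ is a strong solution of $\dot y=\A y+f$.
\item[(b)] If $y_0\in X$ and $F:X\to X$ is globally Lipschitz, then exactly one $y\in C([0,T];X)$ satisfies~\eqref{duhamel} with $f=F(y)$.
\end{itemize}
\end{theorem}

\section{Description of the model}

The reactant concentration $C(x,t)\geqslant0$ in a DFTR of length $l$ satisfies
\begin{equation}\label{dftr}
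C_t=DC_{xx}-vC_x-kC^n,\qquad
C(0,t)=u(t)+\frac Dv\,C_x(0,t),\qquad C_x(l,t)=0,
\end{equation}
where $D,v,k,l,n>0$ and $u$ is the inlet concentration. As in~\cite{YZB}, we are given a nonnegative steady state $\overline C\in C^2[0,l]$ corresponding to a constant input $\overline u>0$. Set $w=C-\overline C$ and apply the feedback
\begin{equation}\label{control}
u(t)=\overline u+\alpha\,w(0,t),\qquad \alpha\in[0,\tfrac12].
\end{equation}
These assumptions are in force throughout the paper. The closed-loop system is
\begin{equation}\label{dev}
\begin{gathered}
w_t=Dw_{xx}-vw_x+k\overline C^{\,n}-k(w+\overline C)^n,\\
Dw_x(0,t)=(1-\alpha)v\,w(0,t),\qquad w_x(l,t)=0.
\end{gathered}
\end{equation}
Its linear part is the operator
\[
\A\xi=D\xi''-v\xi',\qquad
\dom\A=\{\xi\in H^2(0,l):\ D\xi'(0)=(1-\alpha)v\,\xi(0),\ \xi'(l)=0\}.
\]

To allow arbitrary data in $X$, the power $s^n$ must be given a meaning for $s<0$. We fix any continuous nondecreasing function $g:\mathbb R\to\mathbb R$ with $g(s)=s^n$ for $s\geqslant0$, for instance $g(s)=\max\{s,0\}^n$. For $0<M\leqslant\infty$, let $\Sat_M(s)=\max\{-M,\min\{s,M\}\}$. We study the following problem for $\xi(t)=w(\cdot,t)$:
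\begin{equation}\label{abs}
\dot\xi=\A\xi+r(\xi),\quad \xi(0)=\xi_0,\qquad
r(\xi):=k\,g(\overline C)-k\,g\bigl(\Sat_M(\xi)+\overline C\bigr).
\end{equation}
The case $M=\infty$ is~\eqref{dev}, and the case $M<\infty$ is the saturated model of~\cite{YZB}. The choice of $g$ has no effect on solutions with $w+\overline C\geqslant0$, which are the ones covered by the stability theorem of~\cite{YZB}. Since $g$ and $\Sat_M$ are nondecreasing, for all $\xi,\eta\in X$ we have
\begin{equation}\label{mono}
(\xi-\eta)\bigl(r(\xi)-r(\eta)\bigr)\leqslant0\quad\text{a.e. in }(0,l),\qquad r(0)=0.
\end{equation}

\section{Main results}

Both theorems of this section rest on the following inequality.

\begin{lemma}\label{lem:key}
Let $\alpha\in[0,\frac12]$, $\gamma\geqslant0$, and $\lambda:=\frac12v\gamma-\frac14D\gamma^2$. Then
\begin{equation}\label{key}
\langle\A\xi,\xi\rangle_\rho\leqslant-\lambda\|\xi\|_\rho^2\qquad\text{for all }\xi\in\dom\A.
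\end{equation}
\end{lemma}

\begin{proof}
The flux $J=\frac v2\xi^2-D\xi\xi'$ satisfies $\xi\A\xi+J'=-D(\xi')^2$. Since $\rho'=-\gamma\rho$,
\begin{equation}\label{identity}
\rho\,(\xi\A\xi+\lambda\xi^2)+(\rho J)'
=\rho\,\bigl(\lambda\xi^2-\gamma J-D(\xi')^2\bigr)
=-D\rho\,\Bigl(\xi'-\frac\gamma2\,\xi\Bigr)^2 .
\end{equation}
The boundary conditions give $J(0)=(\alpha-\frac12)v\,\xi(0)^2\leqslant0$ and $J(l)=\frac v2\xi(l)^2\geqslant0$. Hence $\int_0^l(\rho J)'\,dx\geqslant0$, and integrating~\eqref{identity} gives~\eqref{key}.
\end{proof}

Consequently, every strong solution of $\dot y=\A y+f$ satisfies, for almost every $t$,
\begin{equation}\label{diff}
\frac{d}{dt}\Bigl(e^{2\lambda t}\|y\|_\rho^2\Bigr)
=2e^{2\lambda t}\langle\lambda y+\A y+f,\,y\rangle_\rho
\leqslant2e^{2\lambda t}\langle f,y\rangle_\rho .
\end{equation}
A reader interested only in the stability of strong solutions can go directly to Theorem~\ref{th:stab}.

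\subsection{Existence and uniqueness of mild solutions}

We first show that $\A$ is a generator and extend~\eqref{diff} to nonsmooth data.

\begin{lemma}\label{lem:gen}
The operator $\A$ generates a $C_0$ semigroup of contractions on $X$. For all $\gamma\geqslant0$, $y_0\in X$, and $f\in L^1(0,T;X)$, the function~\eqref{duhamel} satisfies
\begin{equation}\label{int}
e^{2\lambda t}\|y(t)\|_\rho^2\leqslant\|y_0\|_\rho^2+2\int_0^te^{2\lambda s}\langle f(s),y(s)\rangle_\rho\,ds,\qquad t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
The domain of $\A$ is dense because it contains $C_c^\infty(0,l)$. Inequality~\eqref{key} with $\gamma=0$ says that $\langle\A\xi,\xi\rangle\leqslant0$. Given $\eta\in X$, the $H^2$ solutions of the linear differential equation $\xi-D\xi''+v\xi'=\eta$ form a two-dimensional affine space. On this space, the affine map
\[
\xi\mapsto\bigl(D\xi'(0)-(1-\alpha)v\,\xi(0),\ \xi'(l)\bigr)\in\mathbb R^2
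\]
is injective: the difference $\zeta$ of two solutions with the same image lies in $\dom\A$ and satisfies $\|\zeta\|^2=\langle\A\zeta,\zeta\rangle\leqslant0$. The map is therefore onto, and in particular takes the value $(0,0)$. Thus $I-\A$ is surjective, and Theorem~\ref{th:LP} applies.

For $y_0\in\dom\A$ and $f\in C^1([0,T];X)$, we obtain~\eqref{int} from Theorem~\ref{th:std}(a) by integrating~\eqref{diff}. Such data are dense in $X\times L^1(0,T;X)$. By~\eqref{duhamel}, convergence of the data in this space implies uniform convergence of $y$, so~\eqref{int} passes to the limit.
\end{proof}

\begin{definition}
A \emph{mild solution} of~\eqref{abs} is a function $\xi\in C([0,T];X)$ such that $f=r(\xi)$ belongs to $L^1(0,T;X)$ and~\eqref{duhamel} holds with $y=\xi$ and $y_0=\xi_0$.
\end{definition}

For $M<\infty$, the next proof shows that $r:X\to X$ is continuous. The integrability condition is then automatic, and the definition agrees with that of~\cite{YZB}.

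\begin{theorem}\label{th:ex}
Let $n>0$, $\alpha\in[0,\frac12]$, and $0<M<\infty$. Then problem~\eqref{abs} has exactly one mild solution on $[0,T]$ for every $\xi_0\in X$ and $T>0$.
\end{theorem}

\begin{proof}
In~\eqref{abs}, the function $g$ is evaluated only on the compact interval $[-M,M+\max\overline C]$, where it is a uniform limit of polynomials. Putting these in place of $g$ gives globally Lipschitz maps $r_j:X\to X$ with
\[
\varepsilon_j:=\sup_{\xi\in X}\|r_j(\xi)-r(\xi)\|\to0 .
\]
In particular, $r$ is uniformly continuous. For $j\geqslant1$, let $\xi_j$ be the solution with initial value $\xi_0$ given by Theorem~\ref{th:std}(b) for $F=r_j$. By~\eqref{mono}, the functions $y=\xi_i-\xi_j$ and $f=r_i(\xi_i)-r_j(\xi_j)$ satisfy $\langle f,y\rangle\leqslant(\varepsilon_i+\varepsilon_j)\|y\|$. Hence~\eqref{int} with $\gamma=0$ and $y_0=0$ yields
\[
\max_{[0,T]}\|\xi_i-\xi_j\|\leqslant2T(\varepsilon_i+\varepsilon_j).
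\]
Thus $\xi_j$ converges uniformly to some $\xi$, and $r_j(\xi_j)$ converges uniformly to $r(\xi)$. Passing to the limit in~\eqref{duhamel} shows that $\xi$ is a mild solution. For the difference of two mild solutions, the same estimate holds with $0$ in place of $\varepsilon_i+\varepsilon_j$, which proves uniqueness.
\end{proof}

\begin{remark}
If $g$ is locally Lipschitz, then $r$ is globally Lipschitz and Theorem~\ref{th:std}(b) applies at once, even without monotonicity. This covers $g(s)=\max\{s,0\}^n$ with $n\geqslant1$, and also the literal power $g(s)=s^n$ on $\mathbb R$ for integer $n$. The approximation serves to include $0<n<1$. In that range, the derivative bound in the proof of \cite[Theorem~4.2]{YZB} is not available, since $s^{n-1}$ is decreasing and unbounded near $0$.
\end{remark}

\subsection{Exponential stability of the steady state}

\begin{theorem}\label{th:stab}
Let $n>0$, $\alpha\in[0,\frac12]$, $0<M\leqslant\infty$, and $\rho(x)=e^{-\gamma x}$ with $0<\gamma<2v/D$. Then every strong or mild solution of~\eqref{abs}, on any interval $[0,T]$, satisfies
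\begin{equation}\label{decay}
\|\xi(t)\|_\rho\leqslant e^{-\lambda t}\|\xi_0\|_\rho,\qquad
\lambda=\frac{\gamma\,(2v-D\gamma)}{4}>0 .
\end{equation}
In particular, the zero solution of the closed-loop system~\eqref{dev} is exponentially stable in $L^2_\rho(0,l)$.
\end{theorem}

\begin{proof}
By~\eqref{mono} with $\eta=0$, we have $\langle r(\xi),\xi\rangle_\rho\leqslant0$. Take $y=\xi$ and $f=r(\xi)$ in~\eqref{diff} for a strong solution, or in~\eqref{int} for a mild one. In both cases, $e^{2\lambda t}\|\xi(t)\|_\rho^2\leqslant\|\xi_0\|_\rho^2$.
\end{proof}

\begin{remark}
The weight used in~\cite{YZB} has $\gamma=v/(2D)$, for which~\eqref{decay} reads
\[
\|w(\cdot,t)\|_\rho\leqslant e^{-\frac{3v^2}{16D}t}\,\|w(\cdot,0)\|_\rho .
\]
This contains \cite[Theorem~4.3]{YZB} with its stated rate $v^2/(16D)$. It also improves on $v^2/(8D)$, which the computation there gives if a factor $2$ is kept in its last step. The weights with $0<\gamma<v/D$ mentioned in \cite[Remark~4.1]{YZB} are covered as well. The largest value of $\lambda$ is attained at $\gamma=v/D$ and equals $v^2/(4D)$, the constant familiar from the spectral approach~\cite{WDL,YZPB}. As in~\cite{YZB}, existence is asserted only for $M<\infty$; for $M=\infty$, the estimate applies to any given solution.
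\end{remark}

\begin{remark}
For each $\gamma$, no larger constant independent of $l$ can replace $\lambda$ in Lemma~\ref{lem:key}. To see this, take $\xi(x)=e^{\gamma x/2}\varphi(x/l)$ with $0\neq\varphi\in C_c^\infty(0,1)$. Then $J(0)=J(l)=0$, and~\eqref{identity} gives
\[
-\frac{\langle\A\xi,\xi\rangle_\rho}{\|\xi\|_\rho^2}
=\lambda+\frac{D}{l^2}\,\frac{\int_0^1(\varphi')^2\,dx}{\int_0^1\varphi^2\,dx}\longrightarrow\lambda\qquad\text{as }l\to\infty .
\]
\end{remark}

\section{Numerical example}

Table~\ref{tab} evaluates the bounds for the parameters used in~\cite{YZB,YZPB}, namely $v=0.01\ \mathrm{m/s}$, $l=1\ \mathrm m$, and $D=0.0025\ \mathrm{m^2/s}$. The last two rows are quoted from \cite[Table~1]{YZPB}. We have run no new simulations.

\begin{table}[ht]
\centering
\caption{Decay rates in $\mathrm{s}^{-1}$. The first three rows hold for all $n>0$ and $\alpha\in[0,\frac12]$.}\label{tab}
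\smallskip
\begin{tabular}{|l|c|}
\hline
Bound stated in~\cite{YZB}, $\gamma=v/(2D)$ & $0.0025$\\
Theorem~\ref{th:stab}, $\gamma=v/(2D)$ & $0.0075$\\
Theorem~\ref{th:stab}, $\gamma=v/D$ & $0.0100$\\
\hline
Principal eigenvalue of $-\A$, $\alpha=1/2$ & $0.0129$\\
Principal eigenvalue of $-\A$, $\alpha=0$ & $0.0174$\\
\hline
\end{tabular}
\end{table}

The empirical rates in \cite[Table~1]{YZB} lie between $0.0026$ and $0.0045$, so by~\eqref{decay} they underestimate the decay of the exact solutions. Over the horizon of $7000\ \mathrm s$ used there, the exact norm falls below $10^{-22}$ times its initial value. Limited solver accuracy is therefore a plausible explanation, although we have not tested it.

\section{Conclusion}

For the isothermal DFTR with reaction order $n>0$ and feedback gain $\alpha\in[0,\frac12]$, exponential stability of a nonnegative steady state follows from identity~\eqref{identity}, the direction of the flux at the two ends, and the monotonicity of the reaction rate. The unweighted case of the same identity, combined with textbook semigroup facts, gives the well-posedness of the saturated model. The resulting decay rate does not depend on $l$, $k$, $n$, or $\alpha$. Its refinement for a given length and gain is treated in~\cite{YZPB}, under the assumptions made there.

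\end{document}
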